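# Age-of-Information over Many Hops in the Presence of Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average age-of-information (AoI) at the end of a line of $H$ identical links. Updates arrive as a Poisson process of rate $\lambda$. A transmission lasts an exponential time of rate $\mu$, cannot be interrupted, and is delivered with probability $p$. Nodes act on local observations and cannot sense a transmission before it is delivered. With preemption, the optimal AoI would be $1/\lambda+H/(p\mu)$. We study the least possible excess over this value as $H\to\infty$, with $\lambda,\mu,p$ fixed. With link-level acknowledgments and $0<p<1$, the least excess is
$$(1+o(1))\,\frac{3\sqrt3}{4\pi(1-p)\mu}\,\ln H,$$
and it is attained by resending the freshest packet until it is acknowledged. Without acknowledgments, the least excess is polynomial in $H$, with an exponent between two absolute multiples of $p^2/\ln\frac1{1-p}$. It is also polynomial when the links make no errors.

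## I. Introduction

In sensor fields, vehicle platoons and satellite chains, a status update passes through many relays before it is used. Each relay can lose the update, and each relay can delay it by being busy with an older one. *Age-of-information* (AoI) [1] measures the combined effect: it is the time since the newest delivered update was generated.

Chen and Huang [2] compute the peak AoI of a single $M/M/1$ link with delivery errors and no feedback. They find that repeating the latest packet protects against loss, but that without preemption the repetitions obstruct newer packets.

Several later works treat multiple hops. [3] shows that the AoI of a line of preemptive exponential servers is $1/\lambda+\sum_h1/\mu_h$, and [4] proves that preemptive last-generated-first-served service is optimal there. For error-free links with new-better-than-used service times, [4] also bounds the loss of the non-preemptive version; on $H$ identical links the bound is $(2H-1)/\mu$. Particular disciplines are evaluated in [5] for bufferless tandems and in [6] for queues in series with errors. Retransmission over two slotted hops is considered in [7], and links that fire at renewal times in [8].

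These works leave open how to balance protection against obstruction over a long route, and how much feedback helps. We address this for $H$ copies of the link of [2] in series, optimizing over all local policies as defined in Section II. Such policies may idle, randomize, and attach arbitrary headers.

We first consider links with acknowledgments. For $0<p<1$, the price of non-preemption is only logarithmic in $H$. We find its exact leading constant and a policy that attains it. The reason is that consecutive updates drift relative to each other like random walks. When two meet, one failed transmission lets the newer replace the older, and an update takes part in only logarithmically many such meetings.

Next we remove the acknowledgments and prove that every local policy pays a power of $H$. A relay that cannot see outcomes must keep repeating a packet that has probably been delivered. The repetitions form a trail that the next update can hardly cross, and no use of headers or timing lets the relays clear the trail at the right moment. Error-free links also pay a power of $H$, because they offer no failures at which to replace a packet.

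The proofs borrow several ideas. These are coalescing random walks [9], the reduction of three walks to a wedge [10], tracing information backward along a line [8], and survival above a fixed random wall [11]. Coding over a logarithmic number of channel uses per hop is familiar from line networks [12].

Section II gives the model and the theorems. Sections III–V analyze specific policies, and Sections VI and VII prove the lower bounds. Section VIII compares the policies and Section IX concludes.

## II. System Model

The nodes are $0,\dots,H$, and link $h$ leads from node $h-1$ to node $h$. Fresh packets arrive at node $0$ as a Poisson process of rate $\lambda$. Each link carries one transmission at a time, and links do not interfere. A transmission lasts an independent $\mathrm{Exp}(\mu)$ time and cannot be interrupted. It is then delivered with probability $p$, independently of everything else. Put $q=1-p$. A receiver observes delivered transmissions only.

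The *view* of a node consists of the current time, a random seed shared by all nodes, the times and contents of its receptions so far, and the completion times of its own transmissions. *With feedback*, the view also contains the outcome of each of its completed transmissions.

A *local policy* decides from the view when to start a transmission. The transmission carries the node's freshest packet and an arbitrary header, both fixed at its start. Sending the freshest packet is no restriction, since an older one can be put in the header.

Let $\delta(t)$ be the largest time-stamp received at node $H$ by time $t$, with $\delta(0)=0$. Define
$$\Delta(t)\triangleq t-\delta(t),\qquad A\triangleq\limsup_{S\to\infty}\frac1S\int_0^S\mathbb E\Delta(t)\,dt,\qquad A_0\triangleq\frac1\lambda+\frac H{p\mu}.$$
Here $A_0$ is the preemptive optimum of [3], [4] with service rate $p\mu$. Let $\mathcal E_H^{\rm fb}$ and $\mathcal E_H^{\rm nofb}$ be the infimum of $A-A_0$ over local policies with and without feedback.

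Under *ARQ*, a node transmits whenever its link is free and its freshest packet is unacknowledged.

**Theorem 1.** *Fix $\lambda,\mu>0$ and $0<p<1$. As $H\to\infty$,*
$$\mathcal E_H^{\rm fb}=(1+o(1))\,\frac{3\sqrt3}{4\pi(1-p)\mu}\,\ln H,$$
*and the excess $A-A_0$ of ARQ has the same asymptotics.*

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for fixed $\lambda,\mu,p$ and all large $H$. If $0<p<1$ and $\alpha\triangleq p^2/\ln(1/q)$, then*
$$H^{c_1\alpha}\le\mu\,\mathcal E_H^{\rm nofb}\le\min\{H^{c_2\alpha},\,18\sqrt H/p\}.$$
*If $p=1$, where feedback carries no information, then $H^{c_1}\le\mu\,\mathcal E_H^{\rm nofb}\le18\sqrt H$.*

From now on we rescale time so that $\mu=1$. The letters $c,C$ denote positive constants depending only on $\lambda$ and $p$. The analysis uses three notions.

**Clocks.** Give each link an independent Poisson clock of rate $1$, and mark each tick *good* with probability $p$. A transmission ends at the first tick after its start, and is delivered if that tick is good. Let $\mathcal F_h$ be generated by the arrivals, the seed, and the entire clocks $1,\dots,h$. Under a local policy, all activity on links $1,\dots,h$ is $\mathcal F_h$-measurable. We ignore coincidences of probability zero.

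**Fronts.** Let $T_h(s)$ be the first time node $h$ holds a packet generated after $s$. We call $(T_h(s))_h$ the *front* $s$. Fronts are ordered, and two fronts that meet stay together.

Between $T_{h-1}(s)$ and $T_h(s)$, the front is *active* while link $h$ carries a packet generated after $s$, and *waiting* otherwise. Denote the two durations by $\xi_h(s)$ and $W_h(s)$, and put $w(s)\triangleq\sum_{h\le H}\mathbb EW_h(s)$. The front crosses at the first good tick at which it is active. Hence, if it reaches node $H$ almost surely, $\xi_h(s)$ is $\mathrm{Exp}(p)$ and independent of $\mathcal F_{h-1}$, and
$$\mathbb E\{T_H(s)-s\}=A_0+w(s).\tag{1}$$
The front is *blocked* at hop $h$ if, on reaching node $h-1$, it finds link $h$ carrying a transmission begun earlier. A blocking lasts an $\mathrm{Exp}(1)$ time.

**Probes.** The *probe* from $s$ is an imaginary packet that waits only when blocked. It starts at $I_0=T_0(s)$. On reaching node $h-1$, it waits for the end of any transmission begun earlier on link $h$. It is then active until the next good tick, which is $I_h$. Let $\beta_h$ indicate that it is blocked at hop $h$.

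The transmission that takes front $s$ across link $h$ starts no earlier than $T_{h-1}(s)$, so induction gives $I_h\le T_h(s)$. Comparing means,
$$\sum_{h\le H}\mathbb E\beta_h\le w(s).\tag{2}$$
The left side is also the probe's expected total waiting time.

## III. AoI under Persistent and Windowed Retransmission

*Persistent retransmission* is the non-preemptive policy of [2]: a node that has a packet transmits without pause. The following lemma reduces AoI to the waiting of fronts.

**Lemma 1.** *(a) If all fronts reach node $H$, then $A-A_0\le\limsup_S\frac1S\int_0^Sw(s)\,ds$.*

*(b) Take a policy with $A<\infty$, and switch it to persistent retransmission at time $S$. Along a sequence $S\to\infty$, the switched policy satisfies $\frac1S\int_0^Sw(s)\,ds\le A-A_0+o(1)$.*

*Proof.* $\Delta(t)$ is the length of $\{s\in[0,t]:T_H(s)>t\}$. By Fubini's theorem,
$$0\le\int_0^S(T_H(s)-s)\,ds-\int_0^S\Delta(t)\,dt\le\Delta(S)\,(T_H(S)-S).$$
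With (1), this gives (a). After the switch, $T_H(S)-S$ has conditional mean at most $A_0+H$ given the past. Since $A<\infty$, $\mathbb E\Delta(S)$ is bounded along some sequence $S\to\infty$. This gives (b). ∎

In the lower bounds we may therefore assume that all fronts reach node $H$, and it suffices to bound long averages of $w(s)$.

Under persistent retransmission, front $s$ is blocked at every hop with probability tending to one as $s\to\infty$. Hence $A-A_0=H$.

A simple schedule does better without feedback. Let $P=8\sqrt H/p$. The source creates label $i$ at time $iP$. The $i$-th *window* of link $h$ is the interval of radius $P/3$ around $iP+h/p$. Transmissions start only in windows. In window $i$, a node that has label $i$ transmits back to back with that label in the header.

Call round $i$ *clean* if two conditions hold:

- Every link ticks in the gap of length $P/3$ before its window.
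- The path that starts at time $iP$ and takes the first good tick on each link reaches every node $h$ within $P/4$ of $iP+h/p$.

For large $H$, label $i$ follows exactly this path in a clean round. Different rounds involve disjoint parts of the clocks. By Kolmogorov's inequality, each is clean with probability at least $3/4-He^{-P/3}\ge1/2$. Thus $\mathbb E\{T_H(s)-T_0(s)\}\le2P+H/p+P/4$, and for every $0<p\le1$,
$$\mathcal E_H^{\rm nofb}\le18\sqrt H/p.\tag{3}$$

## IV. AoI under ARQ

In this section and the next, $p<1$.

### A. Analyzing Neighboring Fronts

Apart from their waiting, distinct fronts move as independent random walks.

**Lemma 2.** *Under any local policy with $0<p\le1$, take finitely many fronts in increasing order, the last possibly replaced by its probe. There is an array of i.i.d. $\mathrm{Exp}(p)$ variables that equals their active times at all hops before the first hop at which their strict order fails. The entries for hops after $h$ are independent of $\mathcal F_h$.*

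*Proof.* At hop $h$, treat the fronts in order. The moment at which one of them first becomes active is a stopping time of clock $h$. If all its predecessors have crossed by then, its active time is $\mathrm{Exp}(p)$ and independent of the past. Otherwise it crosses no later than some predecessor, so the strict order fails at hop $h$. In that case, and at all later hops, use independent copies. ∎

Let three independent, identically distributed Brownian motions have successive gaps $D$ and $G$. Then $((D+2G)/\sqrt3,\,D)$ is an isotropic planar Brownian motion, and $\{D,G>0\}$ is a wedge of angle $\pi/3$. The polar angle is harmonic, so $G$ vanishes before $D$ with probability
$$\omega(D,G)=\frac3\pi\arctan\frac{\sqrt3D}{D+2G}\le c_*\frac DG,\qquad c_*\triangleq\frac{3\sqrt3}{2\pi}.\tag{4}$$
Moreover, $\omega(D,1)/D\to c_*$ as $D\to0$.

Now add a packet at time $x$ to the arrival process. We call the left limit $T_h(x-)$ the *leader* and $T_h(x)$ the *follower*. For $y>0$ define
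$$D_h\triangleq T_h(x)-T_h(x-),\qquad G_h\triangleq T_h(x+y)-T_h(x).$$
Let $\tau$ and $\rho$ be the first hops at which $D_h=0$ and $G_h=0$, respectively. Put
$$r(x,y)\triangleq\mathbb P(\rho<\tau\wedge H),\qquad\hat W\triangleq\sum_{h\le\tau\wedge H}W_h(x).$$

We consider policies with two properties.

- **(P1)** The expected total waiting of a front outside blockings is at most $C$. This also holds for the follower of an added packet.
- **(P2)** Given any $\mathcal F_h$, the expected number of blockings of the follower at hops $h+1,\dots,\tau\wedge H$ is at most $\Lambda$, where $\Lambda\ge1$.

In particular, $\mathbb E\{D_0+\hat W\}\le C\Lambda$.

Suppose front $s$ is blocked at hop $h$. Let $x\le s$ be the time-stamp of the freshest packet that node $h-1$ held before. With $y=s-x$, we have $D_{h-1}>0$ and $G_{h-1}=0$. So this is a blocking of the follower of $x$ at a hop in $(\rho,\tau\wedge H]$. We sum over $x$ by the Mecke formula [13], which turns an expected sum over arrivals into $\lambda$ times an integral over the position of an added arrival. By (P2) at $\rho$ and Lemma 1,
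$$A-A_0\le C+\Lambda\limsup_{S\to\infty}\frac\lambda S\int_0^S\!\!\int_0^\infty r(x,y)\,dy\,dx.\tag{5}$$

Two one-hop facts will be used, both conditional on $\mathcal F_{h-1}$ with $D_{h-1}=D>0$. First, the two fronts merge if link $h$ has no good tick between their arrivals and the next tick is bad. Hence
$$\mathbb P(D_h=0\mid\mathcal F_{h-1})\ge qe^{-pD}.\tag{6}$$

Second, let $D^\circ$ be the gap that would result if each front took the first good tick after its arrival. With $\xi,\xi'$ independent $\mathrm{Exp}(p)$ variables, $D^\circ=0$ if $\xi>D$, and $D^\circ=D-\xi+\xi'$ otherwise. For $0<\theta<p$ and $g(D)=1-e^{-\theta D}$, integration gives
$$\mathbb ED^\circ=D,\qquad\mathbb Eg(D^\circ)=g(D)-\frac{\theta^2}{p^2-\theta^2}\big(e^{-\theta D}-e^{-pD}\big).\tag{7}$$
Delay of the leader only shrinks the gap. Thus $D_h\le D^\circ+X_h$, where $X_h\ge0$ is the follower's delay beyond its first good tick. This delay has the same conditional mean as $W_h(x)$.

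**Lemma 3.** *Under (P1) and (P2), for $1\le n\le H$ and $z>0$:*

*(a) $\mathbb E\{\tau\wedge n\}\le C\Lambda\sqrt n$.*

*(b) $\mathbb P(G_h\le y-z\text{ for some }h\le\tau\wedge n)\le\mathbb P(D_0+\hat W\ge z/2)+C\Lambda\sqrt n/z^2$.*

*(c) $A-A_0\le C\Lambda^2\ln H$ for $H\ge2$.*

*Proof.* (a) We may assume $\theta\triangleq n^{-1/2}\le p/2$. We count the hops $h\le\tau\wedge n$ according to the size of $D_{h-1}$.

- By (6), the expected number with $D_{h-1}<1/p$ is at most $e/q$.
- When $1/p\le D_{h-1}\le\sqrt n$, the drift in (7) is at most $-c/n$. It is never positive, and $g$ is $\theta$-Lipschitz. So the expected number of these hops is at most $Cn\theta\,\mathbb E\{D_0+\hat W\}\le C\Lambda\sqrt n$.
- Since $\mathbb ED^\circ=D$, optional stopping shows that the gap exceeds $\sqrt n$ by hop $n$ with probability at most $C\Lambda/\sqrt n$. On that event we count at most $n$ hops.

(b) For $h\le\tau\wedge n$ we have $G_h\ge y-D_0-\hat W+M_h$, where $M_h=\sum_{i\le h}(\xi_i(x+y)-\xi_i(x))$. This is a martingale whose increments have conditional variance at most $4/p^2$. Apply Doob's inequality and (a).

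(c) Take $z=y$ in (b). For $1\le y\le\sqrt H$, use $n=\lfloor y^2\rfloor$ and add $\mathbb P(\tau>n)\le C\Lambda/\sqrt n$. For larger $y$, use $n=H$. We get, for $y\ge1$,
$$r(x,y)\le\mathbb P(D_0+\hat W\ge y/2)+C\Lambda\min\{1/y,\sqrt H/y^2\}.\tag{8}$$
Integrate and use (5). ∎

### B. Computing AoI

Under ARQ a front waits only when blocked, so (P1) holds. If the follower is blocked before merging, the leader has not yet crossed the link. With probability $q$ the blocking transmission fails and the two merge. Hence (P2) holds with $\Lambda=1/q$, even if the line is extended indefinitely.

To find the constant, fix small $\eta,\sigma>0$. For large $y\le\sqrt H$, put $n=\lfloor\sigma y^2\rfloor$. We claim that on $\{\tau>n,\ G_n>(1-\eta)y\}$,
$$\mathbb P(\rho<\tau\mid\mathcal F_n)\le\frac{c_*D_n}{(1-\eta)y}+o(1),\tag{9}$$
where the $o(1)$ is deterministic and tends to zero as $y\to\infty$.

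The claim is trivial if $D_n>2y$. Otherwise, let $(\tilde D,\tilde G)$ be the gaps of the three random walks from Lemma 2, started at hop $n$ from $(D_n,(1-\eta)y)$. Let $W^*$ be the follower's remaining waiting up to hop $\tau$. Its conditional mean is at most $1/q$. On $\{\rho<\tau\}$,
$$\tilde D_h>-W^*\quad(n\le h<\rho),\qquad\tilde G_{\rho-1}\le\xi_\rho(x)+2W^*.$$
The first inequality lasts for more than $Ky^2$ hops with a probability that is small for large $K$. Over $Ky^2$ hops, all active times are $o(y)$ with probability tending to one.

So, up to an arbitrarily small probability, $\tilde G$ falls to $o(y)$ before $\tilde D$ falls to $-o(y)$. By Donsker's theorem this has probability at most $\omega(D_n,(1-\eta)y)+o(1)$. The error is uniform over $D_n\le2y$, because the event is monotone in $D_n$ and $\omega$ is continuous. Now (4) gives (9).

Combine (9) with Lemma 3(b) for $z=\eta y$, and with $\mathbb P(\tau>n)\le C/(\sqrt\sigma y)$:
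$$r(x,y)\le\frac{c_*\mathbb ED_n}{(1-\eta)y}+\frac{o(1)}{\sqrt\sigma\,y}+\frac{C\sqrt\sigma}{\eta^2y}+\mathbb P(D_0+\hat W\ge\eta y/2).$$
The gaps of successive packets telescope. Hence, by the Mecke formula,
$$\lambda\int_0^S\mathbb ED_n\,dx=\mathbb E\{T_n(S)-T_n(0)\}\le S+A_0+H.$$
Substitute these bounds into (5). Bounded $y$ contributes $O(1)$, and so does $y>\sqrt H$ by (8). The last term above also has a bounded integral in $y$. Therefore
$$\limsup_{H\to\infty}\frac{A-A_0}{\ln H}\le\frac1{2q}\Big(\frac{c_*}{1-\eta}+\frac{C\sqrt\sigma}{\eta^2}\Big).$$
Letting $\sigma\to0$ and then $\eta\to0$ gives the upper bound in Theorem 1.

## V. AoI under Limited Retransmission

In this policy, a node transmits its freshest packet $k$ times back to back and then idles. The count restarts for each fresher packet. No feedback is needed. We take $k=\lceil2\ln H/\ln(1/q)\rceil$, so that $q^k\le H^{-2}$.

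### A. Analyzing Neighboring Fronts

A front suffers a *loss* on a link if its first $k$ transmissions there all fail. It suffers some loss with probability at most $Hq^k\le1/2$.

From any moment $t$, front $t$ either reaches node $H$ or suffers a loss within expected time $A_0+H$. Restarting at each loss, node $H$ gets a packet generated after $t$ within expected time $2(A_0+H)$. A front waits outside blockings only after a loss. The expectation of this waiting is thus at most $2Hq^k(A_0+H)\le C$, which is (P1).

For (P2), condition on $\mathcal F_{h-1}$ with $D_{h-1}=D>0$. Let $N$ count the ticks of link $h$ between the two arrivals. Let $\xi$ be the time from the leader's arrival to the first good tick. After the leader arrives, the link finishes at most one old transmission and then sends $k$ copies. So the follower can be blocked only if $N\le k$, and
$$\mathbb P(N\le k)\le(1-\theta)^{-k}\,\mathbb E(1-\theta)^N=(1-\theta)^{-k}e^{-\theta D}.\tag{10}$$

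Apart from losses, a blocking delays the follower beyond its first good tick by a time of conditional mean $1$. Since $g$ is concave and $D^\circ\ge D-\xi$, (7) gives
$$\mathbb E\{g(D_h)-g(D)\}\le-\frac{\theta^2}{p^2-\theta^2}\big(e^{-\theta D}-e^{-pD}\big)+\theta e^{-\theta D}\,\mathbb E\{e^{\theta\xi};N\le k\}+q^k.$$
We choose $\theta$ so that the right side is at most
$$-ce^{-\theta D}+Ke^{-pD}+q^k.\tag{11}$$

- If $p\le1/4$, take $\theta=2p^2$ and use $\mathbb Ee^{\theta\xi}=p/(p-\theta)$. The coefficient of $e^{-\theta D}$ is at most $-\theta(\theta-p^2-p\theta)/(p^2-\theta^2)<0$. So (11) holds with $K=C$.
- If $p>1/4$, take $\theta=p/2$. By Hölder's inequality, $\mathbb E\{e^{\theta\xi};N\le k\}\le4^{2/3}\mathbb P(N\le k)^{1/3}$. This tends to zero as $k\to\infty$, uniformly in $D\ge2k$. For $D<2k$, the middle term is at most $1$. So for large $H$, (11) holds with $c=1/4$ and $K=2e^{2k}$.

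### B. Computing AoI

Sum (11) over the remaining hops up to $\tau\wedge H$. We have $0\le g\le1$, and by (6) the terms $e^{-pD}$ have expected sum at most $1/q$. So the terms $e^{-\theta D}$ have expected sum at most $C(1+K)$. By (10), property (P2) holds with
$$\Lambda\le C(1+K)(1-\theta)^{-k}\le Ce^{48p^2k}\le CH^{96\alpha}.$$
Lemma 3(c) gives $A-A_0\le H^{200\alpha}$ for large $H$. Together with (3), this proves the upper bounds in Theorem 2.

## VI. AoI under Arbitrary Policies with Feedback

A policy could try to hold back an old update just when a new one is about to arrive. We first show that a relay cannot predict this moment, even from headers or from the absence of expected messages. Subsection A applies to both policy classes and to all $0<p\le1$.

### A. Analyzing What a Relay Knows

**Lemma 4.** *There is an absolute $\epsilon\in(0,1/8]$ with the following property for all large $n$. Let all $\xi_r,\psi_r$ be i.i.d. $\mathrm{Exp}(p)$. With probability at least $1-n^{-2}$,*
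$$\mathbb P\Big(\sum_{r\le m}(\psi_r-\xi_r)<\frac{n^{1/4}}p\text{ for all }m\le n^{3/4}\ \Big|\ \xi\Big)\le n^{-\epsilon}.\tag{12}$$

*Proof.* By scaling, take $p=1$. Let $n_{-1}=0$ and $n_i=4^i\lceil\sqrt n\rceil$ for $0\le i\le K$, where $K$ is maximal with $n_K\le n^{3/4}$. Then $K\sim\ln n/(4\ln4)$. Put
$$x_i=n_i^{-1/2}\!\!\sum_{n_{i-1}<r\le n_i}\!\!(\xi_r-1),\qquad z_i=n_i^{-1/2}\sum_{r\le n_i}(\psi_r-\xi_r),$$
and define $y_i$ like $x_i$ from the $\psi_r$. Then $z_i=z_{i-1}/2+y_i-x_i$, with $z_{-1}=0$. The event in (12) forces every $z_i<1$.

Since $\ln\mathbb Ee^{u(\xi_1-1)}\le u^2$ for $|u|\le1/2$, we have $\mathbb Ee^{|x_i|}\le2e$. Hence
$$\mathbb P\Big(\sum_i|x_i|>20K\Big)\le(2e)^{K+1}e^{-20K}\le n^{-2},$$
and likewise for the $y_i$.

Fix $\xi$ with $\sum|x_i|\le20K$. If also $\sum|y_i|\le20K$, then $\sum|z_i|\le80K$. So at least $K/2$ indices $i\ge1$ satisfy $|z_{i-1}|/2+|x_i|\le120$. This condition is decided before $y_i$ is revealed. When it holds, $z_i<1$ requires $y_i<121$. By the central limit theorem, that has probability at most $1-c_0$ for an absolute $c_0>0$. The left side of (12) is therefore at most $(1-c_0)^{K/2}+n^{-2}$. ∎

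Fix $s<s'$. Write $T_h,\xi_h,W_h$ for front $s$, now called the *leader*, and $I_h$ for the probe from $s'$. Fix a large $n\le H$, and put
$$a\triangleq n^{1/4}/(6p),\qquad\mathcal J\triangleq\{j:2n^{3/4}\le j<n\}.$$
A node $j\in\mathcal J$ is *regular* if (12) holds for the reversed sequence $\xi_{j-1},\xi_{j-2},\dots$. With probability at least $1-1/n$, all nodes of $\mathcal J$ are regular. A pair $(j,t)$ is *typical* if $j$ is regular and
$$T_j\le t\le T_j+3a,\qquad\xi_j\le a,\qquad W_1+\dots+W_j\le a.$$

**Lemma 5.** *Fix $j\in\mathcal J$ and $t$. Let $E$ be an event on which $(j,t)$ is typical. Suppose $E$ is determined by the view of node $j$ at time $t$, clock $j+1$, and $(T_i,\xi_i,W_i)_{i\le j}$. Then*
$$\mathbb P(E,\ I_j>t,\ I_{j-1}\le t+a)\le n^{-\epsilon}\,\mathbb P(E).$$

*Proof.* We trace back everything that can influence node $j$ by time $t$. Put $b_j=t$. For $i=j,\dots,1$, let $v_i$ be the last good tick of link $i$ in $[0,b_i]$. Let $b_{i-1}$ be the start of the transmission that ends at $v_i$, or $v_i$ itself if there is no such transmission. If $v_i$ does not exist, put $b_{i-1}=0$.

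Suppose each clock $i\le j$ is altered after $b_i$. Every reception at node $i$ up to $b_i$ comes from a transmission started by $b_{i-1}$. By upward induction, the view of each node $i$ up to $b_i$ is unchanged. By downward induction, so are the $b_i$.

Thus, for fixed $(t_i)$, the event $\{b_i\le t_i,\ 1\le i\le j\}$ involves each clock $i\le j$ only on $[0,t_i]$. Let $\mathcal C$ be generated by the arrivals, the seed, clock $j+1$, the $b_i$, and each clock $i\le j$ on $[0,b_i]$. Round the $b_i$ up to dyadic values, as in the usual proof of the strong Markov property. This shows that, given $\mathcal C$, the clocks after the $b_i$ are independent marked Poisson processes.

We need two comparisons.

1. *If $T_j\le t$, then $T_i\le b_i$ for all $i\le j$.* Indeed, if $T_i\le b_i$, the transmission that takes the leader across link $i$ ends by $v_i$. So it starts in $[T_{i-1},b_{i-1}]$. It follows that $E\in\mathcal C$.
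2. *If $I_j>t$, then $I_i>b_i$ for all $i\le j$.* Indeed, if $I_{i-1}\le b_{i-1}$, any transmission that blocks the probe ends before $v_i$. So $I_i\le v_i\le b_i$.

Replace each clock $i<j$ on $(-\infty,b_i]$ by an independent copy. The new clocks are independent of $\mathcal C$. Put $f_{j-1}=t+a$, and let $f_{i-1}$ be the last good tick of the new clock $i$ at or before $f_i$. The steps $\psi_r=f_{j-r}-f_{j-r-1}$ are i.i.d. $\mathrm{Exp}(p)$ and independent of $\mathcal C$.

On the event in the lemma, each $I_i$ with $1\le i<j$ is a good tick later than $b_i$, so it belongs to the new clock. Downward induction gives $f_i\ge I_i>b_i\ge T_i$. Consequently, for $m\le n^{3/4}$,
$$\sum_{r\le m}\psi_r=t+a-f_{j-1-m}<t+a-T_{j-1-m}\le6a+\sum_{r\le m}\xi_{j-r}.$$
Since $j$ is regular, this has conditional probability at most $n^{-\epsilon}$ given $\mathcal C$. ∎

We apply the lemma to interruptions of the leader's service. On link $j+1$, consider the transmissions of packets generated after $s$. Let $\nu(t)$ be the number completed by time $t$, and let $\Gamma$ be the index of the first delivered one. Fix an integer $k\ge0$. The link is in a *lapse* at time $t\ge T_j$ if it is not carrying such a transmission and $\nu(t)<\Gamma+k$.

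For $k=0$, a lapse means that the leader is waiting. Define
$$Y\triangleq\sum_{j\in\mathcal J}\int\mathbf 1\{\text{link }j+1\text{ in a lapse at }t,\ (j,t)\text{ typical},\ I_j>t,\ I_{j-1}\le t+a\}\,dt.$$
Let $Y'$ count the nodes $j\in\mathcal J$ such that, for $t$ just before $I_j$, link $j+1$ is in a lapse and $(j,t)$ is typical.

**Lemma 6.** *For $k=0$, every local policy satisfies $\mathbb EY'\le\mathbb EY\le n^{-\epsilon}w(s)$. Without feedback and with $p<1$, for every $k$,*
$$\mathbb EY'\le\mathbb EY\le n^{-\epsilon}q^{-k}w(s).$$

*Proof.* The time $I_j$ is a good tick of link $j$ that occurs while the probe is at node $j-1$. Good ticks have intensity $p\le1$, so $\mathbb EY'\le\mathbb EY$. By Lemma 5, $\mathbb EY$ is at most $n^{-\epsilon}$ times the expected total lapse time. For $k=0$, that time is at most $w(s)$.

Without feedback, the transmissions on link $j+1$ are determined by $\mathcal F_j$ and the unmarked ticks of that link. Given these, $\Gamma$ is geometric, so
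$$\mathbb P(\Gamma+k>\nu(t))\le q^{\nu(t)-k}=q^{-k}\,\mathbb P(\Gamma>\nu(t)).$$
Hence a lapse at time $t$ is at most $q^{-k}$ times as likely as waiting at time $t$. ∎

### B. Bounding AoI

The probe *catches* the leader at the first hop $h$ with $I_h\le T_h$. If $h\ge1$, then $T_{h-1}<I_{h-1}<T_h$, so the probe finds the leader at node $h-1$. There are two cases.

- The leader is waiting. We call this a *catch by waiting*.
- The leader is active. Its transmission then blocks the probe and must fail, since otherwise $T_h<I_h$. We call this a *catch by failure*.

Let $p<1$. We may assume $\mathcal E_H^{\rm fb}\le\ln^2H$. By Lemma 1, for arbitrarily large $S$ there is a policy for which $w$ has average at most $\mathcal E_H^{\rm fb}+1$ on $[0,S]$.

Fix $\gamma>1$. Let $d$ range over the powers of $\gamma$ in $[e^{\sqrt{\ln H}},\sqrt H/\ln H]$. There are $(1+o(1))\ln H/(2\ln\gamma)$ of them. For $s\ge\gamma\sqrt H$, let $Q_d$ be the event that the probe from $s$ catches front $s-d$ by failure, at a hop by which it has not caught front $s-\gamma d$.

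Different events $Q_d$ involve different hops. At each such hop the probe is blocked and the blocking transmission fails. By (2),
$$\sum_d\mathbb P(Q_d)\le q\sum_h\mathbb E\beta_h\le q\,w(s).\tag{13}$$

To estimate $\mathbb P(Q_d)$, take $n=\lceil d^2\ln H\rceil$, with front $s-d$ as the leader. Then $a=o(d)$ and $n^{3/4}\ll d^2\ll n\le H$. Put $R=w(s-\gamma d)+w(s-d)+w(s)$. Outside an event of probability $R/a+o(1)$, the following all hold:

- the two fronts and the probe each wait at most $a$ in total;
- their active times in the first $n$ hops are at most $a$;
- all nodes of $\mathcal J$ are regular.

On this event, by Lemma 2, the two gaps stay within $O(a)$ of the gaps between three independent random walks until the strict order fails. They start at $(\gamma-1)d$ and $d$, up to errors of bounded mean. A gap can close only from a value at most $2a$.

Apply Donsker's theorem and (4). The limiting Brownian motion leaves the wedge at a positive finite time, away from the corner, and crosses the side immediately. So, with probability at least $\omega(\gamma-1,1)-o(1)-R/a$, the probe catches front $s-d$ at a hop $j+1$ with $j\in\mathcal J$, while the other gap exceeds $2a$. In that case it has not caught front $s-\gamma d$.

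If this catch is by waiting, then $Y'\ge1$ for $k=0$. Lemma 6 therefore gives
$$\mathbb P(Q_d)\ge\omega(\gamma-1,1)-o(1)-Cn^{-\epsilon}R,$$
where the $o(1)$ is uniform in $d$, $s$ and the policy.

Insert this into (13) and average over $s$. Since $n^{-\epsilon}\ln^2H\to0$ uniformly in $d$,
$$\liminf_{H\to\infty}\frac{\mathcal E_H^{\rm fb}}{\ln H}\ge\frac{\omega(\gamma-1,1)}{2q\ln\gamma}.$$
As $\gamma\downarrow1$, the right side tends to $c_*/(2q)=3\sqrt3/(4\pi q)$. This completes the proof of Theorem 1.

## VII. AoI under Arbitrary Policies without Feedback

### A. Analyzing a Pursuit

Take $n=H$, leader $s$, and the probe from $s'=s+\sqrt H/p$. Put $R=w(s)+w(s')$. By Lemma 1, it suffices to bound $R$ from below uniformly in $s$ and the policy. We may assume $R\le H^{1/8}$.

Let $\Omega$ be the event that all of the following hold:

- the leader and the probe each wait at most $a$ in total, and all their active times are at most $a$;
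- all nodes of $\mathcal J$ are regular;
- $I_h-T_h>3a$ for all $h\le2H^{3/4}$;
- the probe catches the leader by hop $H$.

As in Section VI-B, Lemma 2 and Donsker's theorem apply. A Brownian motion with variance $2$ per unit time, started at $1$, hits $0$ by time $1$ with probability about $0.48$. Hence $\mathbb P(\Omega)\ge1/3$ for large $H$.

If $p=1$, every catch is by waiting. Lemma 6 with $k=0$ gives $1/3\le H^{-\epsilon}R$, which proves the lower bound for $p=1$.

Now let $p<1$, and set
$$k=\Big\lfloor\frac{\epsilon\ln H}{2\ln(1/q)}\Big\rfloor,\qquad\ell=\frac k2,\qquad\theta=\frac{p^2}4,\qquad V(u)=(e^{-\theta u}-e^{-\theta\ell})^+.$$
For large $H$ we have $\ell\le a$. While the leader is at node $j$, put $U(t)=I_j-t$. This process decreases at unit rate. At time $T_h$ it jumps upward from $u_h=I_{h-1}-T_h$ by $Z_h=I_h-I_{h-1}$.

Let $\zeta$ be the first time from $T_0$ on at which one of the following happens:

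- $U=0$, or the leader reaches node $H$;
- the leader's total waiting, or its active time on the current link, exceeds $a$;
- the leader reaches an irregular node of $\mathcal J$;
- $U\le\ell$ while the leader is at a node $j<2H^{3/4}$.

On $\Omega$ we have $U(T_0)>\ell$ and $U(\zeta)=0$. If $U(T_0)\le\ell$, then $\zeta=T_0$. Hence
$$\mathbb E\{V(U(\zeta))-V(U(T_0))\}\ge V(0)/3.\tag{14}$$

### B. Bounding AoI

Between jumps, $V(U)$ grows at rate $\theta e^{-\theta U}\mathbf 1\{U<\ell\}$. Before $\zeta$, its growth while the leader waits is at most $Y$.

While the leader is active on link $h$, it crosses at rate $p$. Given $\mathcal F_{h-1}$, the value $U(t)$ during this hop is a deterministic function of $t$. So the expected growth during this activity is $\mathbb E\{\frac\theta pe^{-\theta u_h};E_h\}$, where $E_h\triangleq\{T_h\le\zeta,\ u_h<\ell\}$.

The jumps satisfy $V(u+Z)-V(u)\le e^{-\theta u}(e^{-\theta Z}-1)+e^{-\theta\ell}$ for $u<\ell$, and they vanish for $u\ge\ell$. Given $\mathcal F_{h-1}$ and clock $h$ up to $I_{h-1}$, the mean of $e^{-\theta Z_h}$ is
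$$\frac p{p+\theta}\Big(1-\frac{\theta\beta_h}{1+\theta}\Big).$$
Adding these contributions, (14) gives
$$\frac{V(0)}3\le\mathbb EY+\sum_h\mathbb E\Big\{\frac{\theta e^{-\theta u_h}}{p(p+\theta)}\Big(\theta-\frac{p^2\beta_h}{1+\theta}\Big)+e^{-\theta\ell}\,;\,E_h\Big\}.\tag{15}$$

Let $O_h$ be the event that link $h$ has fewer than $k$ ticks in $(T_h,T_h+\ell]$. It is independent of $E_h$ and $u_h$, and $\mathbb P(O_h)\ge1/2$ by Markov's inequality. Let $L_h$ be the event that link $h$ is in a lapse just before $I_{h-1}$.

On $E_h\cap O_h$, the probe arrives while $\nu<\Gamma+k$. So it is either blocked or finds a lapse. Thus
$$\beta_h\ge\mathbf 1_{O_h}-\mathbf 1_{L_h}\quad\text{on }E_h.\tag{16}$$
Also, on $E_h$ the pair $(h-1,t)$ is typical for $t$ just before $I_{h-1}$. Hence $\sum_h\mathbb P(E_h\cap L_h)\le\mathbb EY'$.

Since $\theta\le p^2/(2(1+\theta))$, (16) bounds the expectation of the first term in the $h$-th summand of (15) by $\mathbb P(E_h\cap L_h)$. It also gives $\mathbb P(E_h)\le2\mathbb E\beta_h+2\mathbb P(E_h\cap L_h)$. By (2) and Lemma 6,
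$$\frac{V(0)}3\le\mathbb EY+3\mathbb EY'+2e^{-\theta\ell}w(s')\le\big(4H^{-\epsilon}q^{-k}+2e^{-p^2k/8}\big)R.$$
Here $V(0)\to1$, $q^{-k}\le H^{\epsilon/2}$, and $e^{-p^2k/8}\le2H^{-\epsilon\alpha/16}$. Since $\alpha\le1$, we obtain $R\ge cH^{\epsilon\alpha/16}$. Theorem 2 follows with $c_1=\epsilon/17$ and $c_2=200$.

## VIII. Comparison of Policies

The table collects the results for fixed $\lambda,\mu,p$ and large $H$.

| Setting | Excess $\mu(A-A_0)$ |
|---|---|
| Preemptive retransmission [2]–[4] | $0$ |
| Persistent non-preemptive retransmission | $H$ |
| Best local policy without feedback, $0<p<1$ | between $H^{c_1\alpha}$ and $\min\{H^{c_2\alpha},18\sqrt H/p\}$ |
| Best local policy, $p=1$ | between $H^{c_1}$ and $18\sqrt H$ |
| ARQ and best local policy with feedback, $0<p<1$ | $\sim\frac{3\sqrt3}{4\pi(1-p)}\ln H$ |

Feedback is not needed to reach the preemptive AoI per hop, $1/(p\mu)$. It changes the remaining term from a power of $H$ to a logarithm. The constant in that logarithm does not depend on $\lambda$, and it diverges as $p\to1$, in line with the polynomial bound at $p=1$. Errors reduce only this second-order term, while $A_0$ grows as $p$ falls.

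## IX. Conclusion

For a long line of identical non-preemptive exponential links with delivery errors, we found the optimal average AoI of local policies with feedback up to $o(\ln H)$, and showed that ARQ attains it. Without feedback, or without errors, every local policy has an excess polynomial in $H$.

The exponent without feedback is determined only up to absolute constants, and the constant $c_1$ from our proof is very small. Its exact value remains open, as do the corresponding results for general service times and for receivers that can sense a transmission in progress.
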